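\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{mydef}{Definition}[section]
\newtheorem{myrem}{Remark}[section]
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycoro}{Corollary}[section]
\newtheorem{myprop}{Proposition}[section]
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}

\title{Uniform Concentration for Random Operators with Finitely Many Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a random matrix with independent centered columns of equal length. Deviation inequalities for $\|Ax\|_2$ that hold uniformly over an arbitrary set have so far required tails of exponential type, or a number of moments growing with the dimension. We show that a fixed number of moments is enough.

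Suppose that the one-dimensional marginals of the columns are bounded in $L^q$. If $2<r<q/2$, the distortion of any subset of the sphere is at most a constant times its mean width with respect to independent Pareto variables of index $r$. If $2<r<q$, the same width and the column length control the radius of the image of any bounded set. The constants depend only on $q$ and $r$, and neither threshold can be raised.

In particular, every such matrix with $4+\varepsilon$ moments is a subspace embedding of the Gaussian dimension, and $2+\varepsilon$ moments give a dimension-free bound for its product with any fixed matrix.
\end{abstract}

\maketitle

\section{Introduction}

A random matrix $A\in\R^{m\times n}$ is useful for dimension reduction when it nearly preserves the lengths of all vectors in a prescribed set $T\subset\R^n$. Depending on the application, $T$ may come from a subspace, a family of sparse signals, or a variety of low-rank matrices. One therefore wants a single inequality that covers every $T$.

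For subgaussian matrices such an inequality is available, and the distortion is governed by the Gaussian width of $T$. See \cite{LMPV,JLPY} for independent rows, and Plan and Vershynin \cite{PV} for independent columns of fixed length. Two works go beyond subgaussian columns. Bartl and Mendelson \cite{BM} assume $\psi_\alpha$-type growth of the first $C\log n$ moments of the marginals, and obtain the Gaussian bound up to logarithmic factors. Diao, Hu, Ulyanov and Wang \cite{DHUW} consider $\alpha$-subexponential columns and give a bound in terms of Talagrand's functional $\gamma_\alpha(T)$. They ask how much of the near-isometric behavior survives when the subgaussian hypothesis is weakened.

With a fixed number of moments, results are known for particular sets. Gu\'edon, Litvak, Pajor and Tomczak-Jaegermann \cite{GLPT} treat vectors that are sparse in the standard basis, under $4+\varepsilon$ moments. Tikhomirov \cite{Tik} bounds the operator norm under $2+\varepsilon$ moments. Both proofs use a recursion on the size of the support, which has no meaning for a general set. Vershynin's bound for products with a fixed matrix \cite{Ver} concerns ellipsoids, and requires independent entries with $4+\varepsilon$ moments. Generic chaining does not fill the gap, since its $k$th step uses moments of order $2^k$. We are led to the following problem.
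\begin{quote}
Is there a dimension-free deviation inequality on arbitrary sets when the columns have only finitely many moments, and what replaces the Gaussian width?
\end{quote}

Throughout, $A_1,\dots,A_n\in\R^m$ are the columns of $A$, and we assume that
\begin{equation}\label{eq:mom}
\|\ip{A_i}{y}\|_{L^q}\le K\qquad\text{for all } i\le n,\ y\in S^{m-1}.
\end{equation}
The entries within a column may be dependent. The columns need not be isotropic or identically distributed.

For $r>2$, let $\zeta\in\R^n$ have independent symmetric coordinates with $\P(|\zeta_i|>t)=t^{-r}$ for $t\ge1$. The \emph{Pareto width} of $T$ is
\[
w_r(T):=\E\sup_{x\in T}|\ip{\zeta}{x}|.
\]
For the unit sphere of a $d$-dimensional subspace it is at most $C(r)\sqrt d$. For the set $\Sigma_k$ of $k$-sparse unit vectors,
\begin{equation}\label{eq:sparse}
w_r(\Sigma_k)\le C(r)\sqrt k\,(n/k)^{1/r},
\end{equation}
as one sees from $\sup_{x\in\Sigma_k}\ip{\zeta}{x}^2\le kt^2+\sum_i\zeta_i^2\one_{\{|\zeta_i|>t\}}$ with $t=(n/k)^{1/r}$.

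\subsection{Near-isometry under more than four moments}

\begin{mytheo}[Deviation inequality]\label{thm:dev}
Let $2<r<q/2$. Let $A$ have independent mean-zero columns satisfying \eqref{eq:mom}, and let $T\subset\R^n$ be bounded. Put
$\sigma=\E\sup_{x\in T}(\sum_ix_i^2\|A_i\|_2^2)^{1/2}$. Then
\[
\E\sup_{x\in T}\Big|\|Ax\|_2^2-\sum_{i=1}^nx_i^2\|A_i\|_2^2\Big|
\le C(q,r)\,Kw_r(T)\,\big(\sigma+Kw_r(T)\big).
\]
\end{mytheo}

For $t\ge0$ and $\lambda>0$, the number $|t-\lambda|$ is bounded both by $|t^2-\lambda^2|/\lambda$ and by $|t^2-\lambda^2|^{1/2}$. This gives the following form for normalized columns.

\begin{mycoro}\label{cor:dev}
If in addition $\|A_i\|_2=\lambda>0$ almost surely for all $i$, then for every $T\subset S^{n-1}$,
\[
\E\sup_{x\in T}\big|\|Ax\|_2-\lambda\big|\le C(q,r)\,Kw_r(T).
\]
\end{mycoro}

The typical regime is $\lambda=\sqrt m$ with $K$ of order one. The comparison variables have roughly the \emph{square root} of the tail $t^{-q}$ of the marginals. This is forced by the birthday paradox.

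\begin{myrem}[On the threshold $q/2$]\label{rem:half}
Let $q>2$ and $N=\lceil m^{q/2}\rceil$. By Chevet's inequality and the comparison of signs with Gaussian variables \cite{LT}, a random $N\times m$ sign matrix has expected $\ell_2\to\ell_q$ norm at most $C(q)(N^{1/q}+\sqrt m)$. Fix a realization obeying this bound, with rows $v_1,\dots,v_N$. Take $A_i=\varepsilon_iv_{h(i)}$, with independent random signs $\varepsilon_i$ and independent uniform indices $h(i)$. Then $\lambda=\sqrt m$ and $K\le C(q)$.

If $n=\lceil3\sqrt N\rceil$, two of the indices coincide with probability at least $1/2$. In that case $A$ annihilates a vector of $\Sigma_2$, so the expected distortion of $\Sigma_2$ is at least $\sqrt m/2$. But $w_r(\Sigma_2)\le Cm^{q/(4r)}$ by \eqref{eq:sparse}. Hence Corollary~\ref{cor:dev} fails whenever $r>q/2$. For $q<4$ we have $n=o(m)$, so even the bound $CK\sqrt n$ for $T=S^{n-1}$ fails.
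\end{myrem}

\subsection{Boundedness under more than two moments}

A coincidence of two columns destroys near-isometry, but it stretches lengths only by a constant factor. Our second result shows that, once a constant factor is allowed, the threshold doubles. Write $\rad(T)=\sup_{x\in T}\|x\|_2$.

\begin{mytheo}[Chevet-type inequality]\label{thm:chevet}
Let $2<r<q$. Let $A$ have independent mean-zero columns satisfying \eqref{eq:mom}, and let $T\subset\R^n$ be bounded. Then
\[
\E\sup_{x\in T}\|Ax\|_2\le C(q,r)\Big(\rad(T)\,\E\max_{i\le n}\|A_i\|_2+Kw_r(T)\Big).
\]
\end{mytheo}

For $T=S^{n-1}$ this reads $\E\|A\|_{op}\le C(\E\max_i\|A_i\|_2+K\sqrt n)$, which is the operator norm bound of \cite{Tik} in expectation. Theorem~\ref{thm:chevet} extends it to an arbitrary norm on the domain.

\begin{myrem}[On the threshold $q$]
Theorem~\ref{thm:chevet} fails for $r\ge q$. Take the matrix of Remark~\ref{rem:half} with $n=N$, and fix $k$. As $m\to\infty$, some index occurs at least $k$ times with probability tending to one, and then $\sup_{x\in\Sigma_k}\|Ax\|_2\ge\sqrt{km}$. By \eqref{eq:sparse}, the right-hand side of the theorem is at most $C\sqrt m\,k^{1/2-1/q}$. This is a contradiction for large $k$.
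\end{myrem}

These remarks concern inequalities valid for all sets; we do not claim a matching lower bound for each individual $T$. The endpoint $r=q/2$ of Theorem~\ref{thm:dev} remains open.

\subsection{Methodological remarks}

We regard the point where the supremum is attained as a random variable, and measure the mutual information between it and the matrix. We then replace it repeatedly by a point that carries a fixed fraction less information and has almost the same value. Two propositions make this possible.

Proposition~\ref{prop:dec} splits a vector such as $A^\top y$, where $y$ carries information $D$ about $A$, into two parts. The first is dominated by Pareto variables. The second carries information at most $\rho D$, where $\rho$ can be taken close to $r/(q-r)$. We have $r/(q-r)<1$ exactly when $r<q/2$, and this is where the threshold enters. Proposition~\ref{prop:loc} shows that the losses at all levels of information add up to a single multiple of $w_r(T)$, which is why no logarithm appears.

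Several ingredients are borrowed. The alternation between two independent matrices, and the exponent $q/2$, occur for sparse vectors in \cite{GLPT}. The use of Maurey's sampling method to go below four moments is due to \cite{Tik}. The coordinate-by-coordinate use of relative entropy follows Marton \cite{Mar}. Hiding a set inside a random set and resampling from the posterior comes from the spread lemma \cite{ALWZ} and its Bayesian proof \cite{MNSZ}. For the use of a random index with prescribed law and bounded information in the subgaussian setting, see Liu \cite{Liu} and the account in \cite{KC}. Lemma~\ref{lem:part} is a version for nested partitions of a rate--distortion bound in \cite{Liu}.

Section~2 collects standard tools, and Section~3 proves the two propositions. Theorems~\ref{thm:dev} and~\ref{thm:chevet} are proved in Sections~4 and~5. Section~6 contains applications.

\section{Preliminaries}

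Constants $C$ depend only on $q$ and $r$, and may change between occurrences. By monotone convergence, it suffices to prove both theorems for finite symmetric sets $T\ne\{0\}$, and we assume this through Section~5. We write $\Delta(B)$ for the Euclidean diameter of a set $B$, and
\[
\|A\|_T:=\max_{x\in T}\|Ax\|_2 .
\]
For $J\subset[n]=\{1,\dots,n\}$, the matrix $A_J$ and the vector $x_J$ are obtained by setting to zero the columns or coordinates outside $J$. We abbreviate $A_{[i]}$ to $A_{\le i}$.

\subsection{Layers and convex order}

Fix $a\in(r,q/2)$ when proving Theorem~\ref{thm:dev}, and $a\in(r,q)$ when proving Theorem~\ref{thm:chevet}. Put $\kappa=q/a>1$ and fix $\rho>\rho_0>1/(\kappa-1)$. In the first case $\kappa>2$, and we take $\rho<1$. Let $p_j=c\,2^{-aj}$ for $j\ge1$, with $c\in(0,1)$ so small that
\begin{equation}\label{eq:pj}
\sum_{j\ge1}4^jp_j\le1,\qquad
\log\frac{2e}{p_j}\le\rho_0\Big((\kappa-1)\log\frac1{p_j}-1\Big)\quad(j\ge1).
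\end{equation}
Divide the line into the layers $\Lambda_0=[-1,1]$ and $\Lambda_j=\{t:2^{j-1}<|t|\le2^j\}$, $j\ge1$. Set $K_0=c^{1/a}/2$. A law $Q$ on $\R$ is \emph{tame} if it is symmetric and $\int|t|^q\,dQ\le K_0^q$. By Markov's inequality, it then satisfies
\begin{equation}\label{eq:tame}
Q(\Lambda_j)\le p_j^\kappa\qquad(j\ge1).
\end{equation}

Let $\xi(p)\in\R^n$ have independent coordinates, equal to $1$ and $-1$ with probability $p/2$ each, and to $0$ otherwise. Put $\xi^j=\xi(p_j)$ for $j\ge1$, and let $\xi^0$ be standard Gaussian. For nonempty $B\subset T$ set
\[
M_j(B):=\E\max_{x\in B}\ip{\xi^j}{x}\ge0 .
\]
The variable $|\zeta_1|$ stochastically dominates $|\xi^0_1|/C$ and $p_j^{-1/r}|\xi^j_1|$. The contraction principle therefore gives $M_0(T)\le Cw_r(T)$ and $M_j(T)\le p_j^{1/r}w_r(T)$. Since $a>r$,
\begin{equation}\label{eq:sumM}
\sum_{j\ge0}(j+1)2^jM_j(T)\le Cw_r(T).
\end{equation}

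For integrable random vectors, write $Z\preceq Z'$ if $\E f(Z)\le\E f(Z')$ for all convex $f$. By convexity, $Z\preceq L\xi$ and $Z'\preceq L'\xi$ with $L,L'>0$ imply $Z+Z'\preceq(L+L')\xi$, whatever the joint law of $Z$ and $Z'$. Jensen's inequality gives $\xi(1)\preceq2\xi^0$. Strassen's theorem \cite{Str} states that if $Z\preceq Z'$, then there is a coupling with $\E[Z'\mid Z]=Z$.

\begin{mylem}\label{lem:cx}
Let $h_1,\dots,h_n$ be martingale differences for a filtration $(\F_i)_{i=0}^n$, with $|h_i|\le1$ and $\E[|h_i|\mid\F_{i-1}]\le p\le1$. Then $h\preceq\xi(p)$ conditionally on $\F_0$.
\end{mylem}

\begin{proof}
For convex $f$ on $\R$ and $|t|\le1$,
\[
f(t)\le f(0)+t_+(f(1)-f(0))+t_-(f(-1)-f(0)).
\]
The conditional means of $(h_i)_+$ and $(h_i)_-$ are equal and at most $p/2$, and $f(1)+f(-1)\ge2f(0)$. Thus $\E[f(h_i)\mid\F_{i-1}]\le\E f(\xi(p)_i)$. Use this to replace $h_n,\dots,h_1$ in turn by independent copies of $\xi(p)_1$.
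\end{proof}

\subsection{Chaining and concentration}

We use two theorems of Talagrand. The first is the majorizing measure theorem \cite{Tal}: there are increasingly fine partitions $\mathcal C_k$ of $T$, with $|\mathcal C_0|=1$ and $|\mathcal C_k|\le2^{2^k}$, such that
\begin{equation}\label{eq:mmt}
\max_{x\in T}\sum_{k\ge0}2^{k/2}\Delta(\mathcal C_k(x))\le CM_0(T).
\end{equation}
Here $\mathcal C_k(x)$ is the cell containing $x$. We may assume that all cells are singletons for large $k$.

The second is concentration for convex functions of independent bounded variables \cite{Tal96}. Together with Gaussian concentration, it shows that for every convex $L$-Lipschitz $f$ on $\R^n$,
\begin{equation}\label{eq:conc}
\log\E\exp\big(t(f(\xi^j)-\E f(\xi^j))\big)\le Ct^2L^2\qquad(t\in\R,\ j\ge0).
\end{equation}

\subsection{Entropy and information}

We write $H$ for entropy, $\KL$ for relative entropy and $I$ for mutual information, with natural logarithms. All variables take values in standard Borel spaces. We say that $Y$ is \emph{generated from} $Z$ if it is a function of $Z$ and of new randomness, independent of everything defined earlier.

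The chain rule and the data processing inequality will be used freely. They imply, for example, that $I(Y;Z\mid U)\le I(Y;Z)$ when $U$ is a function of $Z$. We also need the following facts and their conditional versions; see \cite{BLM,PW}.
\begin{enumerate}
\item[(I1)] If the $Y^j$ are independent given $Z$, then $I((Y^j)_j;Z)\le\sum_jI(Y^j;Z)$.
\item[(I2)] For any law $Q$, $\E\KL(P_{Y|Z}\|Q)=I(Y;Z)+\KL(P_Y\|Q)\ge I(Y;Z)$.
\item[(I3)] $\int f\,dP\le\KL(P\|Q)+\log\int e^f\,dQ$. In particular, for any event $\Gamma$,
\[
P(\Gamma)\log(1/Q(\Gamma))\le\KL(P\|Q)+\log2.
\]
\item[(I4)] $\int(\sqrt{dP}-\sqrt{dQ})^2\le\KL(P\|Q)$ and $\int|dP-dQ|\le\sqrt{2\KL(P\|Q)}$.
\item[(I5)] (Shearer's inequality.) Let $Q$ be a product of $n$ laws, and let $J\subset[n]$ contain each index independently with probability $\eta$. Then the marginals on $J$ satisfy $\E_J\KL(P_J\|Q_J)\le\eta\KL(P\|Q)$.
\end{enumerate}

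\section{Decomposition and localization}

\begin{mydef}
Let $U$ be a random variable with finitely many values. A \emph{noise of size $L$ given $U$} is a sequence of random vectors $(N^j)_{j\ge0}$ such that $N^j\preceq L2^j\xi^j$ conditionally on $U$, for every $j$.
\end{mydef}

The series $\sum_jN^j$ converges in $L^1$ by \eqref{eq:pj}. The letter $N$ denotes this sum in algebraic expressions, and the whole sequence in statements about information or independence.

\subsection{Decomposition}

The first lemma transmits a sparse vector, up to a dominated error, at a cost of about $\log(1/p)$ per nonzero coordinate. This pays for both position and value. The easier a position is to predict, the more precisely its value is sent.

\begin{mylem}\label{lem:spike}
Let $b$ be a random vector in $[-1,1]^n$ with support $F$, let $U$ take finitely many values, and let $0<p<1$. There is a vector $Y$, generated from $(b,U)$, such that $b-Y\preceq3\xi(p)$ conditionally on $U$ and
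\[
I(Y;b\mid U)\le\E|F|\,\log(2e/p).
\]
\end{mylem}

\begin{proof}
Work conditionally on $U$. Let $W\subset[n]$ contain each index independently with probability $p$, and let $u_1,\dots,u_n$ be uniform on $[-1,1]$, all independent of each other and of $b$. Put
\[
S=F\cup W,\qquad\pi_i=\P\big(i\in S\bigm|S\cap[i-1]\big)\ge p,
\]
and define
\[
Y_i=\begin{cases}b_i+(p/\pi_i)u_i,&i\in F,\\ 2u_i,&i\in W\setminus F,\\ 0,&i\notin S.\end{cases}
\]

\step{Step 1: the error.} Let $\varepsilon_i$ be new independent signs. Conditioning on $(b,W)$ shows that
\[
(b-Y)_F\preceq\big((p/\pi_i)\varepsilon_i\one_{\{i\in S\}}\big)_i,\qquad
(b-Y)_{F^c}\preceq\big(2\varepsilon_i\one_{\{i\in W\}}\big)_i .
\]
The second dominating vector has the law of $2\xi(p)$. The first satisfies the hypotheses of Lemma~\ref{lem:cx} for the filtration generated by $S\cap[i]$ and $\varepsilon_1,\dots,\varepsilon_i$. Hence $b-Y\preceq3\xi(p)$.

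\step{Step 2: the information.} Writing the laws of $S$ and of $S$ given $b$ as products of conditional probabilities, we get
\[
I(S;b)=\E\Big[\sum_{i\in F}\log\frac1{\pi_i}+\sum_{i\in S\setminus F}\log\frac p{\pi_i}+\sum_{i\notin S}\log\frac{1-p}{1-\pi_i}\Big].
\]
The second sum is nonpositive. The mean of the third is
\[
\sum_i\E(1-\pi_i)\log\frac{1-p}{1-\pi_i}\le\sum_i\E(\pi_i-p)=\E|S|-\E|W|\le\E|F|.
\]
Next, (I2) with the uniform law on $[-2,2]^S$ gives $I(Y;b\mid S)\le\E\sum_{i\in F}\log(2\pi_i/p)$. When the two bounds are added, the terms $\log\pi_i$ cancel and the claim follows.
\end{proof}

\begin{myprop}[Decomposition]\label{prop:dec}
Let $z=(z_1,\dots,z_n)$ be integrable and adapted to a filtration $(\F_i)_{i=0}^n$ with $\F_n=\sigma(Z)$. Let $P_i$ be the law of $z_i$ given $\F_{i-1}$, let $Q_i$ be an $\F_{i-1}$-measurable tame law, and suppose that
\[
\sum_{i=1}^n\E\KL(P_i\|Q_i)\le D<\infty .
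\]
Let $U$ be $\F_0$-measurable with finitely many values. Then $z=Y+N$, where $(Y,N)$ is generated from $Z$, $N$ is a noise of size $C$ given $U$, and
\[
I(Y;Z\mid U)\le\rho D .
\]
\end{myprop}

\begin{proof}
Call the layer $j$ \emph{heavy} for $i$ if $j\ge1$ and $P_i(\Lambda_j)>p_j$, and \emph{light} otherwise. This is decided by $\F_{i-1}$. Let $\Lambda^{(i)}$ be the union of the light layers, and put
\begin{gather*}
b^j_i=z_i\one_{\{z_i\in\Lambda_j\}}\one_{\{j\text{ heavy for }i\}},\qquad
\bar z_i=\int_{\Lambda^{(i)}}t\,dP_i,\\
h^j_i=\Big(z_i\one_{\{z_i\in\Lambda_j\}}-\int_{\Lambda_j}t\,dP_i\Big)\one_{\{j\text{ light for }i\}}.
\end{gather*}
Then $z=\bar z+\sum_{j\ge1}b^j+\sum_{j\ge0}h^j$. By Lemma~\ref{lem:cx}, conditionally on $U$ we have $h^0\preceq4\xi^0$ and $h^j\preceq2^{j+1}\xi^j$ for $j\ge1$.

\step{Step 1: the heavy layers.} By data processing,
\[
\KL(P_i\|Q_i)\ge\sum_{j\ge0}\Big(P_i(\Lambda_j)\log\frac{P_i(\Lambda_j)}{Q_i(\Lambda_j)}-P_i(\Lambda_j)+Q_i(\Lambda_j)\Big),
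\]
and every summand is nonnegative. For a heavy layer, \eqref{eq:tame} shows that the summand is at least $P_i(\Lambda_j)((\kappa-1)\log(1/p_j)-1)$. Thus, by \eqref{eq:pj},
\[
\sum_{j\ge1}\E|\operatorname{supp}b^j|\,\log(2e/p_j)\le\rho_0D .
\]
Apply Lemma~\ref{lem:spike} to each $2^{-j}b^j$, with $p=p_j$ and independent randomness. After rescaling we obtain vectors $Y^j$ with $b^j-Y^j\preceq3\cdot2^j\xi^j$ given $U$, and $\sum_{j\ge1}I(Y^j;Z\mid U)\le\rho_0D$.

\step{Step 2: the conditional means.} Both $Q_i$ and $\Lambda^{(i)}$ are symmetric. By the Cauchy--Schwarz inequality, (I4) and \eqref{eq:pj},
\[
\bar z_i^2=\Big(\int_{\Lambda^{(i)}}t\,d(P_i-Q_i)\Big)^2
\le2\int_{\Lambda^{(i)}}t^2\,d(P_i+Q_i)\cdot\KL(P_i\|Q_i)\le8\KL(P_i\|Q_i).
\]
Let $Y^0=\bar z+t_0g$, where $g$ is a new standard Gaussian vector and $t_0^2=4/(\rho-\rho_0)$. By (I2), with $Q$ the law of $t_0g$,
\[
I(Y^0;Z\mid U)\le\frac{\E\|\bar z\|_2^2}{2t_0^2}\le(\rho-\rho_0)D .
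\]

Take $Y=\sum_{j\ge0}Y^j$, which almost surely has finitely many nonzero terms. Take $N^0=h^0-t_0g$ and $N^j=h^j+b^j-Y^j$ for $j\ge1$. The information bound follows from (I1).
\end{proof}

\subsection{Localization}

Fix a probability measure $\mu$ on $T$.

\begin{mylem}\label{lem:part}
There are partitions $\mathcal B_s$ of $T$, $s>0$, becoming finer as $s$ grows, such that for $X\sim\mu$ we have $H(\mathcal B_s(X))\le s$, and the function $d(s)=(\E\Delta(\mathcal B_s(X))^2)^{1/2}$ satisfies
\[
\int_0^\infty\frac{d(s)}{\sqrt s}\,ds\le CM_0(T).
\]
\end{mylem}

\begin{proof}
For $t\ge0$ let $k_t(x)$ be the least $k$ with $\Delta(\mathcal C_k(x))\le t2^{k/2}$. The cells $\mathcal C_{k_t(x)}(x)$ form a partition $\mathcal D_t$, which becomes finer as $t$ decreases. Define
\[
\varphi(t)=2\,\E2^{k_t(X)}\quad(t<\Delta(T)),\qquad
\varphi(t)=\Delta(T)^2/t^2\quad(t\ge\Delta(T)).
\]
This function is nonincreasing and right-continuous, and $\E\Delta(\mathcal D_t(X))^2\le t^2\varphi(t)$.

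We claim that $H(\mathcal D_t(X))\le\varphi(t)$. For $t\ge\Delta(T)$ the partition is trivial. Otherwise $k_t\ge1$. Give each cell of $\mathcal C_k$, $k\ge1$, the weight $2^{-2^{k+1}}$. The weights sum to at most one, so the entropy is at most $\E2^{k_t(X)+1}\log2$.

If $k_t(x)\ge k\ge1$, then $t<2^{-(k-1)/2}\Delta(\mathcal C_{k-1}(x))$. Hence, by \eqref{eq:mmt},
\[
\int_0^\infty\varphi(t)\,dt\le\Delta(T)+2\,\E\sum_{k\ge1}2^k2^{-(k-1)/2}\Delta(\mathcal C_{k-1}(X))\le CM_0(T).
\]
Put $t(s)=\min\{t\ge0:\varphi(t)\le s\}$ and $\mathcal B_s=\mathcal D_{t(s)}$. Then $d(s)\le t(s)\sqrt s$, and $\int_0^\infty t(s)\,ds=\int_0^\infty\varphi(t)\,dt$.
\end{proof}

We shall use several times that a bounded monotone function $f$ on $(0,\infty)$ satisfies
\begin{equation}\label{eq:tel}
\int_0^\infty|f(Ls)-f(s)|\,\frac{ds}s=|f(\infty)-f(0+)|\log L\qquad(L\ge1).
\end{equation}

\begin{myprop}[Localization]\label{prop:loc}
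Let $0<\eta<1$. There is a function $\ell\ge0$, depending on $\mu$ and $\eta$, such that
\begin{equation}\label{eq:ell}
\int_0^\infty\ell(s)\,\frac{ds}s\le C\eta^{-1/2}w_r(T)
\end{equation}
and the following holds for every $s>0$. If $X\sim\mu$, $U=\mathcal B_{\eta s}(X)$, and $N$ is a noise of size $L$ given $U$ with $I(X;N\mid U)\le2s$, then
\[
|\E\ip NX|\le L\,\ell(s).
\]
\end{myprop}

\begin{proof}
Let $m_j(s)=\E M_j(\mathcal B_s(X))$. This function is nonincreasing, with values in $[0,M_j(T)]$. Fix $j$ and put $s_j=16^j\eta s$.

By Strassen's theorem we can generate from $(N^j,U)$ a vector $\xi$ which is independent of $U$, has the law of $\xi^j$, and satisfies $L2^j\E[\xi\mid N^j,U]=N^j$. Then
\[
\E\ip{N^j}X=L2^j\,\E\ip\xi X,\qquad I(X;\xi)=I(X;\xi\mid U)\le2s .
\]
For $x\in T$ define $f_x(y)=\max_{u\in\mathcal B_{s_j}(x)}\ip y{u-x}$. Since $\mathcal B_{s_j}(X)$ is contained in the cell $U$,
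\[
\ip\xi X+f_X(\xi)\le\max_{u\in U}\ip\xi u .
\]
The right-hand side has mean $m_j(\eta s)$, because $\xi$ is independent of $U$.

The function $f_x$ is convex and $\Delta(\mathcal B_{s_j}(x))$-Lipschitz, and $\E f_x(\xi^j)=M_j(\mathcal B_{s_j}(x))$. Apply (I3) and \eqref{eq:conc} to the law of $\xi$ given $X=x$, and average over $x$. For every $t>0$ this gives
\[
m_j(s_j)-\E f_X(\xi)\le\frac{2s}t+Ct\,d(s_j)^2 .
\]
After optimizing in $t$, we obtain
\[
\E\ip\xi X\le m_j(\eta s)-m_j(s_j)+C\sqrt s\,d(s_j).
\]
The same argument applies to $-N$. So the conclusion holds with
\[
\ell(s)=\sum_{j\ge0}2^j\Big(m_j(\eta s)-m_j(16^j\eta s)+C\sqrt s\,d(16^j\eta s)\Big).
\]
By \eqref{eq:tel} and Lemma~\ref{lem:part},
\[
\int_0^\infty\ell(s)\,\frac{ds}s\le\sum_{j\ge0}2^j\Big(jM_j(T)\log16+C4^{-j}\eta^{-1/2}M_0(T)\Big),
\]
and \eqref{eq:ell} follows from \eqref{eq:sumM}.
\end{proof}

\section{Proof of Theorem~\ref{thm:dev}}

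Call a random matrix \emph{tame} if, almost surely, the conditional law of each column given the preceding ones is symmetric and satisfies \eqref{eq:mom} with $K=K_0$. Allowing this dependence will let us use stopping times. If $A$ is tame and $y\in\R^m$ is fixed, then
\begin{equation}\label{eq:lin}
\E\max_{x\in T}|\ip{Ax}y|\le C\|y\|_2\,w_r(T).
\end{equation}
Indeed, for a unit vector $y$, split the coordinates of $A^\top y$ into layers, and apply Lemma~\ref{lem:cx}, \eqref{eq:tame} and \eqref{eq:sumM}.

\begin{mylem}\label{lem:bil}
Let $A,A'$ be independent tame matrices with $\|A\|_T,\|A'\|_T\le\tau$ almost surely. Then
\[
\E\max_{x,x'\in T}\ip{Ax}{A'x'}\le C\tau\,w_r(T).
\]
\end{mylem}

\begin{proof}
Write $\mathbf A=(A,A')$. Choose a maximizing pair measurably, and let $\mu,\mu'$ be the laws of its two components. For any coupling of $\mathbf A$ with $X\sim\mu$ and $X'\sim\mu'$, put
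\[
\mathcal I(X,X')=I(X';\mathbf A)+I(X;X',\mathbf A).
\]
This is the relative entropy of the law of $(X,X',\mathbf A)$ with respect to the product of its three marginals. In particular, $X$ and $X'$ play symmetric roles in it. Define
\[
V(s)=\sup\big\{\E\ip{AX}{A'X'}:\ \mathcal I(X,X')\le s\big\}.
\]
The function $V$ is nondecreasing. For $s\ge2\log|T|$ it equals the quantity to be bounded. Under the product law the mean of $\ip{AX}{A'X'}$ is zero, so (I4) gives $0\le V(s)\le\tau^2\sqrt{2s}$.

Since $\rho<1$, we can fix $\eta>0$ with
\[
\beta:=\tfrac12+\eta+\rho(\tfrac12+\eta)<1 .
\]
Let $\ell,\ell'$ be given by Proposition~\ref{prop:loc} for $\mu,\mu'$. We will show that
\begin{equation}\label{eq:rec}
V(s)-V(\beta s)\le C\tau(\ell(s)+\ell'(s))\qquad(s>0).
\end{equation}
The lemma then follows by integrating against $ds/s$ and using \eqref{eq:tel} and \eqref{eq:ell}.

Take a coupling with $\mathcal I(X,X')\le s$. Then $I(X;\mathbf A)+I(X';\mathbf A)\le s$, so by symmetry we may assume that $I(X';\mathbf A)\le s/2$. We keep $X'$ and replace $X$.

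\step{Step 1: decomposition.} Let $U=\mathcal B_{\eta s}(X)$ and $\omega=(A',X',U)$. As $A$ and $A'$ are independent,
\[
I(A;\omega)\le I(A;X'\mid A')+H(U)\le(\tfrac12+\eta)s .
\]
Put $y=A'X'/\tau$ and $z=A^\top y$. Note that $y$ is a function of $\omega$ and $\|y\|_2\le1$. Let $\F_i=\sigma(\omega,A_{\le i})$. Let $Q_i$ be the image under $\ip{\cdot}y$ of the law of $A_i$ given $A_{\le i-1}$. This law is tame, and
\[
\sum_i\E\KL(P_i\|Q_i)\le\sum_iI(A_i;\omega\mid A_{\le i-1})=I(A;\omega).
\]
Proposition~\ref{prop:dec} gives $z=Y+N$, with $(Y,N)$ generated from $(\mathbf A,X',U)$ and
\[
I(Y;\mathbf A,X'\mid U)\le\rho(\tfrac12+\eta)s .
\]

\step{Step 2: resampling.} Generate $\widetilde X$ from $(Y,U)$ according to the conditional law of $X$ given $(Y,U)$. Then $\widetilde X\sim\mu$ and $\mathcal B_{\eta s}(\widetilde X)=U$. Moreover,
\[
\mathcal I(\widetilde X,X')\le\frac s2+I(Y,U;X',\mathbf A)\le\frac s2+H(U)+I(Y;\mathbf A,X'\mid U)\le\beta s .
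\]

\step{Step 3: the loss.} We have $\E\ip Y{X-\widetilde X}=0$ by construction. Therefore
\[
\E\ip{AX}{A'X'}-\E\ip{A\widetilde X}{A'X'}=\tau\,\E\ip N{X-\widetilde X}.
\]
By data processing,
\[
I(X;Y,N\mid U)\le I(X;X',\mathbf A\mid U)\le s,\qquad
I(\widetilde X;N\mid U)\le I(\widetilde X;Y\mid U)=I(X;Y\mid U)\le s .
\]
So Proposition~\ref{prop:loc} applies to both $X$ and $\widetilde X$, and the loss is at most $C\tau\ell(s)$. This proves \eqref{eq:rec}.
\end{proof}

We remove the boundedness assumption by a stopping argument in the manner of Davis \cite{Dav}.

\begin{mylem}\label{lem:davis}
Let $A$ have independent symmetric columns satisfying \eqref{eq:mom}, and let $A'$ be an independent copy of $A$. Then
\[
\E\max_{x,x'\in T}\ip{Ax}{A'x'}\le CKw_r(T)\,\E\|A\|_T .
\]
\end{mylem}

\begin{proof}
Rescale $A$ so that $K=K_0$. Let $R_0=0$, $R_i=\max_{k\le i}\|A_{\le k}\|_T$ and $\tau=\E R_n$. We may assume that $\tau>0$. L\'evy's inequality gives $\tau\le2\E\|A\|_T$.

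The \emph{level} of an index $i$ is the least integer $l\ge0$ with $R_{i-1}\le2^l\tau$. Call an index $i$ of level $l$ \emph{large} if
\[
d_i:=\|A_i\|_2\max_{x\in T}|x_i|>2^{l+2}\tau .
\]
Let $A^*$ keep the large columns of $A$, and let $A^{(l)}$ keep the other columns of level $l$. Thus $A=A^*+\sum_lA^{(l)}$. Decompose $A'$ in the same way.

\step{Step 1: the large columns.} If $i$ is large and has level $l$, then $R_i>3\cdot2^l\tau\ge3R_{i-1}$. Since always $d_i\le2R_i$, the sum of $d_i$ over the large indices is at most $3R_n$. The matrices $A'$ and $A-A^*$ are tame. Conditioning on the other matrix and using \eqref{eq:lin}, we get
\[
\E\max_{x,x'}\ip{A^*x}{A'x'}+\E\max_{x,x'}\ip{(A-A^*)x}{A'^*x'}\le C\tau w_r(T).
\]

\step{Step 2: the remaining columns.} The indices of level $l$ form an interval, and only the last of them can be large. Therefore $\|A^{(l)}\|_T\le2\cdot2^l\tau+2^{l+2}\tau=6\cdot2^l\tau$.

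Let $\pi_l$ be the probability that level $l$ occurs. For $l\ge1$ we have $\pi_l\le\P(R_n>2^{l-1}\tau)$, so $\sum_{l\ge0}2^l\pi_l\le5$. The event that level $l$ begins at the index $i$ is determined by $A_{\le i-1}$, and conditionally on this event $A^{(l)}$ is tame. Apply Lemma~\ref{lem:bil} conditionally on such events for $A$ and for $A'$. This gives
\[
\E\max_{x,x'}\ip{A^{(l)}x}{A'^{(l')}x'}\le C\pi_l\pi_{l'}2^{\max(l,l')}\tau w_r(T).
\]
The sum over $l,l'$ is at most $C\tau w_r(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dev}]
Let $\Phi$ be the left-hand side of the theorem; it is finite. Let $J$ be a uniformly random subset of $[n]$. Then
\[
\|Ax\|_2^2-\sum_ix_i^2\|A_i\|_2^2=4\,\E_J\ip{A_Jx}{A_{J^c}x}.
\]
For fixed $J$ we may replace $A_{J^c}$ by $A'_{J^c}$, where $A'$ is an independent copy of $A$. The columns are centered, so Jensen's inequality lets us restore the missing columns of both matrices. Hence
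\[
\Phi\le4\,\E\max_{x,x'\in T}\ip{Ax}{A'x'}.
\]
Now multiply all columns by independent signs. By the symmetrization inequalities, this costs a factor $4$ in the last bound and increases $\E\|A\|_T$ by at most a factor $2$. Lemma~\ref{lem:davis} yields
\[
\Phi\le CKw_r(T)\,\E\|A\|_T\le CKw_r(T)\big(\sigma+\sqrt\Phi\big).
\]
Solving for $\Phi$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:chevet}}

Now $\rho$ may be large, so the decomposition alone does not reduce the information. We compensate by approximating $Ax$ with a small random fraction of the columns.

We begin with some reductions. By symmetrization we may assume that the columns are symmetric. Let $\lambda=2\E\max_i\|A_i\|_2$. With probability at least $1/2$ no column is longer than $\lambda$. By considering the disjoint events that $A_i$ is the only such column, we get
\[
\sum_i\E\|A_i\|_2\one_{\{\|A_i\|_2>\lambda\}}\le2\,\E\max_i\|A_i\|_2=\lambda .
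\]
So replacing the long columns by zero changes $\E\|A\|_T$ by at most $\lambda\rad(T)$. Next append to $A_i$ the vector $(\lambda^2-\|A_i\|_2^2)^{1/2}\theta_i$, where the $\theta_i$ are independent and uniform on a unit sphere of very high dimension. This does not decrease $\|A\|_T$, and \eqref{eq:mom} holds with $2K$.

After rescaling, we may therefore assume that the columns are symmetric, that $\|A_i\|_2=\lambda$ for all $i$, and that $K=K_0$. Put $\sigma=\lambda\rad(T)$ and $\tau=\E\|A\|_T$. We must show that
\begin{equation}\label{eq:goal}
\tau\le C(\sigma+w_r(T)).
\end{equation}
We may assume that $\sigma\le\varepsilon\tau$, where $\varepsilon=\varepsilon(q,r)\le1/7$ is chosen at the end.

The Efron--Stein inequality gives $\operatorname{Var}\|A\|_T\le4\sigma^2$, since resampling $A_i$ lowers $\|A\|_T$ by at most $2\lambda|x_i|$, where $x$ is a maximizer. By the inequalities of Chebyshev and L\'evy, the event
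\begin{equation}\label{eq:event}
\|A\|_T\ge\tau/2,\qquad\max_i\|A_{\le i}\|_T\le2\tau
\end{equation}
has probability at least $1-24\varepsilon^2\ge1/2$. Denote the original product law of $A$ by $\mathsf Q$. \emph{For the rest of this section, $A$ has the law $\mathsf Q$ conditioned on \eqref{eq:event}.} By (I2), for any variable $\omega$,
\begin{equation}\label{eq:KL}
\E\KL(P_{A|\omega}\|\mathsf Q)\le I(A;\omega)+1 .
\end{equation}
Let $G=A^\top A-\lambda^2I_n$ be the off-diagonal part of the Gram matrix.

\begin{mylem}\label{lem:gram}
Let $u\in\R^n$ and $U$ be functions of a variable $\omega$ with $I(A;\omega)<\infty$. Assume that $U$ takes finitely many values and that $\max_i\|A_{\le i}u\|_2\le7\tau$ almost surely. Let $J$ be independent of $(A,\omega)$ and contain each index independently with probability $\theta\in(0,1]$. Then
\[
(Gu)_J=14\tau(Y+N),
\]
where $(Y,N)$ is generated from $(A,\omega,J)$, $N$ is a noise of size $C$ given $U$, and
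\[
I(Y;A,\omega,J\mid U)\le2\rho\theta\,(I(A;\omega)+1).
\]
\end{mylem}

\begin{proof}
Write $Gu=14\tau(z^-+z^+)$, where
\[
z_i^-=\ip{A_i}{A_{\le i-1}u}/(14\tau),\qquad z_i^+=\ip{A_i}{Au-A_{\le i}u}/(14\tau).
\]
Take $\F_i=\sigma(\omega,J,A_{\le i})$. Then $z_i^-=\ip{A_i}{y_i}$, where $y_i$ is $\F_{i-1}$-measurable and $\|y_i\|_2\le1$. For $i\in J$, let $Q_i$ be the image of the $i$th factor of $\mathsf Q$ under $\ip\cdot{y_i}$. For $i\notin J$, let $Q_i$ be the point mass at zero.

By the chain rule, \eqref{eq:KL} and the independence of $J$, Proposition~\ref{prop:dec} applies to $z^-_J$ with $D=\theta(I(A;\omega)+1)$. It applies in the same way to $z^+_J$, with the columns revealed in reverse order. Add the two decompositions and use (I1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chevet}]
Let $\mu$ be the law of a measurable maximizer of $\|Ax\|_2$ over $T$. A \emph{selection of size $s$} is a pair $(S,X)$, coupled with $A$, such that $X\sim\mu$, the variable $X$ is independent of $A$ given $S$, and
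\[
I(S;A)\le s,\qquad I(S;X)\le s .
\]
Its \emph{value} is $\E\|Ax\|_2^2$, where $x=\E[X\mid S]$. Let $V(s)$ be the supremum of these values. Then $V$ is nondecreasing and $V\le4\tau^2$. Taking $S=X$ to be the maximizer shows that $V(\infty)\ge\tau^2/4$.

We also need the nondecreasing function
\[
\psi(s)=\sup\big\{\E\|\E[X\mid Z]\|_2^2:\ X\sim\mu,\ I(Z;X)\le s\big\}\le\rad(T)^2 .
\]
Let $\eta\in(0,1/2]$ be a constant to be fixed below, and let $\ell$ be given by Proposition~\ref{prop:loc}. Constants that also depend on $\eta$ are written $C_\eta$. Starting from a selection of size $s$, we construct a smaller one.

\step{Step 1: adding coarse information.} Let $U=\mathcal B_{\eta s}(X)$. Generate from $X$ a variable $Z$ that attains $\psi(\eta s)$ up to an arbitrary error $\gamma>0$. Put $W=(U,Z)$, so that
\[
I(W;A)\le I(W;X)\le2\eta s .
\]
Replace $S$ by $(S,W)$. Then $X$ is still independent of $A$ given $S$, and $I(S;A)\le s$, $I(S;X)\le2s$. By Jensen's inequality the value has not decreased. Set
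\[
x=\E[X\mid S],\qquad x^0=\E[X\mid W],\qquad v=x-x^0 .
\]
Then $\max_i\|A_{\le i}v\|_2\le4\tau$ by \eqref{eq:event}, and by orthogonality
\begin{equation}\label{eq:delta}
\delta:=\E\|v\|_2^2\le\psi(2s)-\psi(\eta s)+\gamma .
\end{equation}
Everything constructed from now on is generated from $(A,S)$, and is therefore independent of $X$ given $S$.

\step{Step 2: approximation with few columns.} Let $J$ contain each index independently with probability $\eta$. Lemma~\ref{lem:gram} with $\omega=S$ gives
\[
(Gv)_J=14\tau(Y+N),\qquad I(Y;A,S,J\mid U)\le2\rho\eta(s+1).
\]
Put $\Theta=(W,J,A_J,Y)$. Generate $\widetilde S$ from $\Theta$ according to the law of $S$ given $\Theta$. Then generate $\widetilde X$ from $\widetilde S$ according to the law of $X$ given $S$. Let $\tilde x=\E[\widetilde X\mid\widetilde S]$ and $\tilde v=\tilde x-x^0$. The pairs $(\tilde v,\Theta)$ and $(v,\Theta)$ have the same law, and $\widetilde S$ has the same component $W$ as $S$. In particular,
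\[
\E\ip{(Gv)_J}{v-\tilde v}=14\tau\,\E\ip N{x-\tilde x}=14\tau\,\E\ip N{X-\widetilde X}\le C\tau\ell(s).
\]
Here Proposition~\ref{prop:loc} applies because $I(X;N\mid U)\le I(X;S)\le2s$, and likewise $I(\widetilde X;N\mid U)\le I(\widetilde X;\widetilde S)\le2s$.

Since $J$ is independent of $(A,v)$, we have $\E\|A(v-v_J/\eta)\|_2^2\le\lambda^2\delta/\eta$. Also $\|A\tilde v_J\|_2$ and $\|Av_J\|_2$ have the same law. Expanding the squares, we find
\begin{align*}
\E\|A(v-\tilde v_J/\eta)\|_2^2
&=\E\|A(v-v_J/\eta)\|_2^2+\frac2\eta\,\E\ip{(Gv)_J+\lambda^2v_J}{v-\tilde v}\\
&\le C_\eta\big(\tau\ell(s)+\lambda^2\delta\big).
\end{align*}
Let $\Gamma$ be the event $\max_i\|A_{\le i}\tilde v_J\|_2\le5\eta\tau$. By the same equality in law and Kolmogorov's maximal inequality,
\[
\P(\Gamma^c)\le\P\Big(\max_i\|A_{\le i}(v_J/\eta-v)\|_2>\tau\Big)\le\frac{\lambda^2\delta}{\eta\tau^2}.
\]
Define $u=x^0+\one_\Gamma\,\tilde v_J/\eta$. On $\Gamma^c$ we have $\|A(x-u)\|_2=\|Av\|_2\le4\tau$. Consequently
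\begin{equation}\label{eq:u}
\max_i\|A_{\le i}u\|_2\le7\tau,\qquad
\E\|A(x-u)\|_2^2\le C_\eta\big(\tau\ell(s)+\lambda^2\delta\big).
\end{equation}

\step{Step 3: the information in the approximation.} Both $u$ and $W$ are functions of $\omega=(\widetilde S,J,\one_\Gamma)$. By data processing and the equality in law,
\[
I(A;\widetilde S\mid W,J)\le I(\Theta;\widetilde S\mid W,J)=I(A_J,Y;S\mid W,J)
\le I(A_J;S\mid J)+I(Y;A,S,J\mid U).
\]
By (I2), (I5) and \eqref{eq:KL}, $I(A_J;S\mid J)\le\eta(s+1)$. Since also $I(A;W,J)\le2\eta s$, we obtain
\begin{equation}\label{eq:omega}
I(A;\omega)\le\log2+2\eta s+(1+2\rho)\eta(s+1).
\end{equation}

\step{Step 4: the new selection.} Apply Lemma~\ref{lem:gram} to $u$ and $\omega$, with $\theta=1$. It gives $Gu=14\tau(Y'+N')$. Put $S'=(W,Y')$, and generate $X'$ from $S'$ according to the law of $X$ given $S'$. Since $Y'$ is generated from $(A,\omega)$, both $I(S';A)$ and $I(S';X')=I(S';X)$ are at most
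\[
2\eta s+I(Y';A,\omega\mid U)\le2\eta s+2\rho(I(A;\omega)+1)\le C_1(\eta s+1).
\]
By \eqref{eq:omega}, the constant $C_1\ge1$ depends only on $\rho$. Now fix $\eta=1/(4C_1)$ and $s_0=4C_1$. For $s\ge s_0$, the pair $(S',X')$ is a selection of size $s/2$.

Let $x'=\E[X'\mid S']=\E[x\mid S']$. The inequality $\|A(x'-u)\|_2^2\ge0$ can be written as
\[
\|Ax'\|_2^2\ge\|Ax\|_2^2-\|A(x-u)\|_2^2-2\ip{Gu}{x-x'}-2\lambda^2\ip u{x-x'}.
\]
Both $Y'$ and $x^0$ are functions of $S'$, so their inner products with $x-x'$ have mean zero. Moreover $\E\|x-x'\|_2^2\le\E\|x-x^0\|_2^2=\delta$. Hence
\[
\E\ip u{x-x'}\le\delta/\eta,\qquad
\E\ip{Gu}{x-x'}=14\tau\,\E\ip{N'}{X-X'}\le C\tau\ell(s).
\]
In the last step we used Proposition~\ref{prop:loc}, with $I(X;N'\mid U)\le I(X;S)\le2s$ and $I(X';N'\mid U)\le I(X';S')\le2s$. Combine these bounds with \eqref{eq:u} and \eqref{eq:delta}, and let $\gamma\to0$. We get
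\[
V(s)-V(s/2)\le C\tau\ell(s)+C\lambda^2\big(\psi(2s)-\psi(\eta s)\big)\qquad(s\ge s_0).
\]
Integrate against $ds/s$ over $[s_0,\infty)$. The left-hand side gives at least $(V(\infty)-V(s_0))\log2$. Thus, by \eqref{eq:ell} and \eqref{eq:tel},
\begin{equation}\label{eq:almost}
\tau^2/4\le V(\infty)\le V(s_0)+C\big(\tau w_r(T)+\sigma^2\big).
\end{equation}

\step{Step 5: selections of bounded size.} Consider a selection of size $s_0$. Under the product of $\mathsf Q$ and the law of $S$, the mean of $\|Ax\|_2^2$ is at most $\sigma^2$. So under that law the event $\|Ax\|_2>\tau/4$ has probability at most $16\varepsilon^2$. By (I3) and \eqref{eq:KL}, its true probability is at most $(s_0+2)/\log(1/(16\varepsilon^2))$.

Choose $\varepsilon$ so that this is at most $1/64$. Then $V(s_0)\le\tau^2/16+4\tau^2/64=\tau^2/8$. Now \eqref{eq:almost} implies \eqref{eq:goal}.
\end{proof}

\section{Applications}

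Unless stated otherwise, $A$ has independent mean-zero columns satisfying \eqref{eq:mom}.

\subsection{Subspace embeddings and matrix products}

\begin{mycoro}\label{cor:prod}
Let $B\in\R^{n\times d}$ be a fixed matrix. If $q>2$, then
\[
\E\|AB\|_{op}\le C(q)\Big(\|B\|_{op}\,\E\max_i\|A_i\|_2+K\|B\|_{HS}\Big).
\]
If $q>4$ and $\|A_i\|_2=\sqrt m$ for all $i$, then
\[
\E\Big\|\frac1mB^\top A^\top AB-B^\top B\Big\|_{op}
\le C(q)\Big(\frac{K\|B\|_{op}\|B\|_{HS}}{\sqrt m}+\frac{K^2\|B\|_{HS}^2}m\Big).
\]
\end{mycoro}

\begin{proof}
For $T=BS^{d-1}$ we have $\rad(T)=\|B\|_{op}$ and $w_r(T)=\E\|B^\top\zeta\|_2\le C(r)\|B\|_{HS}$. Apply Theorems~\ref{thm:chevet} and~\ref{thm:dev} with any admissible $r$.
\end{proof}

Take $B$ with orthonormal columns in the second bound, and let $0<\delta<1$. By Markov's inequality, $m\ge C(q)K^2d/\delta^2$ rows suffice for $A/\sqrt m$ to embed a given $d$-dimensional subspace with distortion $\delta$, with probability at least $0.99$. There is no restriction on $n$. By Remark~\ref{rem:half}, this is false for $q<4$. For comparison, a bound by $\gamma_\alpha$ for $\alpha$-subexponential columns asks for $m$ of order $d^{2/\alpha}$, because $\gamma_\alpha(S^{d-1})$ is of order $d^{1/\alpha}$.

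\subsection{R.I.P. in an arbitrary basis and for low-rank matrices}

\begin{myprop}
Assume that $\|A_i\|_2=\sqrt m$ for all $i$, and let $0<\delta<1$. In each of the following cases, with probability at least $0.99$,
\[
\sup_{x\in T}\big|m^{-1}\|Ax\|_2^2-1\big|\le\delta .
\]
\begin{enumerate}
\item[(a)] $T=O\Sigma_k$ for a fixed orthogonal matrix $O$, $2<r<q/2$, and
\[
m\ge C(q,r)K^2\delta^{-2}k(n/k)^{2/r}.
\]
\item[(b)] $n=d^2$, $T$ is the set of $d\times d$ matrices of rank at most $k$ and unit Hilbert--Schmidt norm, $q>8$, and
\[
m\ge C(q)K^2\delta^{-2}kd .
\]
\end{enumerate}
\end{myprop}

\begin{proof}
By Theorem~\ref{thm:dev} and Markov's inequality, it suffices to estimate a Pareto width of $T$.

(a) Fix $r'\in(r,q/2)$ and let $\zeta$ have index $r'$. By Rosenthal's inequality, the coordinates of $O^\top\zeta$ are bounded in $L^r$. H\"older's inequality then gives
\[
w_{r'}(T)\le k^{1/2-1/r}\,\E\|O^\top\zeta\|_r\le C\sqrt k\,(n/k)^{1/r}.
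\]

(b) Fix $r\in(4,q/2)$ and view $\zeta$ as a $d\times d$ matrix. Its entries are independent and centered with bounded fourth moments, so $\E\|\zeta\|_{op}\le C\sqrt d$ by Lata\l a's theorem \cite{Lat}. Hence $w_r(T)\le\sqrt k\,\E\|\zeta\|_{op}\le C\sqrt{kd}$.
\end{proof}

For $O=I_n$, part (a) has the same dependence on $k$ and $n$ as the result of \cite{GLPT}. Part (b) has the same order as for Gaussian measurements.

\subsection{Normalizing the columns of a heavy-tailed matrix}

As in \cite{PV,DHUW}, equal column lengths can be enforced by discarding short columns and rescaling the others. No concentration of the lengths is needed.

\begin{mycoro}
Let $2<r<q/2$, and let $X$ be a symmetric isotropic vector in $\R^m$ with $\|\ip Xy\|_{L^q}\le K$ for all $y\in S^{m-1}$. Let the columns of $\widetilde A$ be independent, each with the law of $\sqrt m\,X/\|X\|_2$ conditioned on $\|X\|_2\ge\sqrt m/2$. Then for every $n$ and every $T\subset S^{n-1}$,
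\[
\E\sup_{x\in T}\big|\|\widetilde Ax\|_2-\sqrt m\big|\le C(q,r)K^{1+4/q}\,w_r(T).
\]
\end{mycoro}

\begin{proof}
We have $\E\|X\|_2^2=m$ and $\E\|X\|_2^4\le K^4m^2$. The Paley--Zygmund inequality gives $\P(\|X\|_2\ge\sqrt m/2)\ge1/(2K^4)$. So the columns of $\widetilde A$ are symmetric, have length $\sqrt m$, and satisfy \eqref{eq:mom} with the constant $2K(2K^4)^{1/q}$. Apply Corollary~\ref{cor:dev}.
\end{proof}

\end{document}
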